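\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\hU}{\hat{\mathbb{U}}}
\newcommand{\fsup}{\|f\|_{\cV(\rho)}}

\title{A short proof of the oracle inequality for adaptive local polynomial density estimation on complicated domains}
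\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the oracle inequality of Bertin, Klutchnikoff and Ouimet for their adaptive local polynomial density estimator. The original proof shows that the estimated variances concentrate, and then deals separately with the event on which they do not. We need neither step. Instead, we round each estimated variance to a grid with a bounded number of points and apply an exponential moment bound that is read off two Taylor series. The estimator is unchanged, the assumption on the eigenvalues of the Gram matrices disappears, the leading constants decrease and the remainder becomes explicit. We also deduce the adaptive rate of convergence on simple domains, lower bound included, and the adaptive risk bound on polynomial sectors.
\end{abstract}

\section{Introduction}\label{sec:intro}

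A kernel density estimator is biased near the boundary of the support, and the bias is hard to correct when that boundary has corners, holes or cusps. On an interval, the usual remedies include reflection \citep{Schuster1985}, boundary kernels \citep{Muller1991} and local polynomials \citep{CJM2020}. On irregular planar regions, one can use penalized likelihood \citep{Ferraccioli2021}.

\citet{BKO2025}, hereafter BKO, treat pointwise estimation on a known domain of any dimension. They project the density locally onto polynomials, and they select the degree and the bandwidth by the method of \citet{Lepski1991} and \citet{GL2011}. Their central result is an oracle inequality, Theorem~4.3 of their paper, from which both of their adaptive risk bounds are derived.

The difficulty in this inequality is that the thresholds of the selection rule are random. They have the form $\sqrt{2(\hat v+\varepsilon)x}+cx$, where $\hat v$ estimates a variance bound $v$ from the same sample. Building on \citet{BK2017}, BKO apply Bernstein's inequality to the estimators and again to the variables $\hat v$, and then split the sample space. On the event where $|\hat v-v|\le\varepsilon$ for all candidates, they integrate a tail bound. On its complement, they weigh a worst-case error of order $\exp\{C(\log n)^2\}$ against a probability of order $\exp\{-C'(\log n)^3\}$. This last step uses a lower bound on the eigenvalues of all the Gram matrices, as well as local sample sizes of at least $(\log n)^3$. Recently, \citet{BK2026} obtained sharper rates on pinched domains with a modified procedure based on Christoffel functions. Their proof also has an exceptional event, and their procedure keeps the $(\log n)^3$ cutoff and discards ill-conditioned candidates.

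The present paper shows that it is unnecessary to know whether $\hat v$ is close to $v$. The exponential moment bound behind Bernstein's inequality holds with $\hat v$ in place of $v$, and hence, up to a constant factor, with $\min(v,\hat v)$. The correction $\varepsilon$ leaves enough room to round this minimum up to a multiple of $\varepsilon$. Since $v/\varepsilon$ is bounded in terms of the supremum of the density, only a bounded number of multiples can occur, whatever the sample size, the degree or the domain. Summing over them bounds the mean squared overshoot of the random threshold directly (Lemma~\ref{lem:overshoot}). There is no concentration bound for $\hat v$, no exceptional event and no tail integration, and so the eigenvalue assumption is never called for.

The tools have well-known sources, although we prove everything that we use. The exponential bound with observed squares goes back to \citet{FGL2015}. An uncentered version is Lemma~13 of \citet{MGG2019}, whose Appendix~G is the closest precedent that we know for Lemma~\ref{lem:overshoot}: there, it is combined with Bernstein's inequality and a geometric grid to give a confidence bound. Slicing according to a random variance appears in \citet{LS2000} and \citet{FW2018}, and \citet{DG2011} analyze Lepski's method in regression by self-normalization. Our deterministic treatment of the selection rule is the usual Goldenshluger--Lepski argument. The contribution here is to use $\varepsilon$ as the mesh of a grid capped at $v$. This matches the thresholds of BKO exactly and costs only a constant factor.

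The paper is organized as follows. Sections~\ref{sec:framework} and~\ref{sec:procedure} recall the setting and the procedure of BKO. Section~\ref{sec:results} states the results, Section~\ref{sec:lemmas} contains two lemmas, and Section~\ref{sec:proofs} contains the remaining proofs. The whole proof of the oracle inequality consists of Lemma~\ref{lem:overshoot} and the proof of Theorem~\ref{thm:oracle}. The other statements serve only to derive rates of convergence from it.

\section{Framework}\label{sec:framework}

Let $\cD$ be the closure of a nonempty open set in $\R^d$. Fix $t\in\cD$ and $\rho\in(0,1]$. For $h>0$, put
\[
\cV(h)=(\cD-t)\cap[-h,h]^d,\qquad W_h=h^{-d}\,\Leb\{\cV(h)\}\in(0,2^d].
\]
We observe independent variables $X_1,\dots,X_n$, $n\ge3$, with density $f$ on $\cD$, and we write $\fsup=\sup_{u\in\cV(\rho)}f(t+u)$. For a random variable $Z$, let $\|Z\|_2=(\EE Z^2)^{1/2}$. The risk of an estimator $\tilde f$ is
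\[
R_n(\tilde f,f)=\|\tilde f(t)-f(t)\|_2 .
\]
We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for some constant $C$ and all large $n$.

\subsection{H\"older-type classes}

\begin{definition}\label{def:holder}
For $s,L>0$, the class $\Sigma(s,L)$ consists of the densities $f$ on $\cD$ for which some polynomial $q$ of degree strictly less than $s$ satisfies $|f(t+u)-q(u)|\le L\|u\|_\infty^s$ on $\cV(\rho)$.
\end{definition}

\subsection{Adaptive estimation}

Let $\cK\subseteq(0,\infty)^2$. A collection $\psi=\{\psi_n(s,L):(s,L)\in\cK\}$ of rates is \emph{admissible} if a single sequence of estimators satisfies $\sup_{f\in\Sigma(s,L)}R_n(\tilde f_n,f)\lesssim\psi_n(s,L)$ at every point of $\cK$. For two collections $\psi$ and $\phi$, let $[\psi\ll\phi]$ be the set of points of $\cK$ at which $\psi_n/\phi_n\to0$, and let
\[
[\psi\ggg\phi]=\Big\{(s,L)\in\cK:\ \limsup_{n\to\infty}\frac{\psi_n(s,L)}{\phi_n(s,L)}\,\frac{\psi_n(s',L')}{\phi_n(s',L')}=\infty\ \text{ for all }(s',L')\in[\psi\ll\phi]\Big\}.
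\]
BKO use the following optimality criterion of \citet{K2014}.

\begin{definition}\label{def:arc}
An admissible collection $\phi$ is an adaptive rate of convergence (ARC) if, for every admissible $\psi$, the set $[\psi\ll\phi]$ lies in a one-dimensional manifold and the set $[\psi\ggg\phi]$ contains a nonempty open subset of $\cK$.
\end{definition}

\section{Statistical procedure}\label{sec:procedure}

The procedure below is that of BKO, written in terms of its equivalent kernel.

\subsection{Local polynomial estimators}

Let $\gamma=(m,h)$ consist of an integer $m\ge0$ and a bandwidth $h\in(0,1]$. Let $\Phi_\gamma(u)$ be the column vector of the $D_m=\binom{m+d}{d}$ monomials $(u/h)^\alpha$ with $|\alpha|\le m$. The Gram matrix
\[
\mathcal B_\gamma=h^{-d}\int_{\cV(h)}\Phi_\gamma(u)\Phi_\gamma^\top(u)\,\rd u
\]
is positive definite, because a nonzero polynomial vanishes only on a null set. Denote its smallest eigenvalue by $\lambda_\gamma$. The estimator with index $\gamma$ is
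\[
\hat f_\gamma(t)=\frac1n\sum_{i=1}^nK_\gamma(X_i-t),
\qquad
K_\gamma(u)=h^{-d}\,\Phi_\gamma^\top(0)\mathcal B_\gamma^{-1}\Phi_\gamma(u)\,\1_{\cV(h)}(u).
\]
The vector $\Phi_\gamma(0)$ has Euclidean norm $1$, and $\Phi_\gamma(u)$ has norm at most $\sqrt{D_m}$ on $\cV(h)$. Hence
\begin{equation}\label{eq:envelope}
\frac{|K_\gamma|}{n}\le c_\gamma\1_{\cV(h)},
\qquad\text{where}\quad c_\gamma=\frac{\sqrt{D_m}}{nh^d\lambda_\gamma}.
\end{equation}

\subsection{Selection procedure}

Let $h_\ell=\rho e^{-\ell}$, and let $m_1\ge m_2\ge\cdots$ be integers in $[0,\log n]$. The set of candidates is
\[
\Gamma_n=\big\{(m_\ell,h_\ell):\ 1\le\ell\le\lfloor\log n\rfloor,\ \ nh_\ell^dW_{h_\ell}\ge(\log n)^3\big\}.
\]
We assume that it is nonempty, as it is for all large $n$. For candidates $\gamma=(m,h)$ and $\gamma'=(m',h')$, write $\gamma'\preceq\gamma$ if $h'\le h$. In that case $m'\le m$ as well. Fix $\delta>1$ and set
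\[
\sigma_\gamma^2=nh^dW_h\,c_\gamma^2=\frac{D_mW_h}{nh^d\lambda_\gamma^2},
\qquad
\varepsilon_\gamma=(\delta-1)\sigma_\gamma^2,
\qquad
\pen(\gamma)=d\delta|\log h|+2|\log\lambda_\gamma|.
\]
The estimated variances and the thresholds are
\[
\hat v_\gamma=\frac1{n^2}\sum_{i=1}^nK_\gamma^2(X_i-t),
\qquad
\hU_\gamma=\sqrt{2(\hat v_\gamma+\varepsilon_\gamma)\pen(\gamma)}+c_\gamma\pen(\gamma).
\]
The adaptive estimator is $\hat f(t)=\hat f_{\hat\gamma}(t)$, where $\hat\gamma$ minimizes $\hat A_\gamma+\hU_\gamma$ over $\Gamma_n$ and
\begin{equation}\label{eq:A}
\hat A_\gamma=\max_{\gamma'\preceq\gamma}\big\{|\hat f_\gamma(t)-\hat f_{\gamma'}(t)|-\hU_\gamma-\hU_{\gamma'}\big\}_+ .
\end{equation}
BKO take this maximum over all $\gamma'\in\Gamma_n$, with the larger of $\gamma$ and $\gamma'$ in place of $\gamma$. The additional terms vanish, so the two definitions agree.

\section{Main results}\label{sec:results}

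\subsection{General results}

We first record a standard bias bound, a variant of Proposition~4.1 of BKO. It is used only for the rates in Sections~\ref{sec:simple} and~\ref{sec:sectors}.

\begin{proposition}[Bound on the bias]\label{prop:bias}
For all $s,L>0$, there is a constant $\mathfrak Q=\mathfrak Q(s,L,\cD,t,\rho)$ such that every $f\in\Sigma(s,L)$ satisfies $\fsup\le\mathfrak Q+L$ and, for all $\gamma=(m,h)$ with $h\le\rho$,
\[
|\EE\hat f_\gamma(t)-f(t)|\le\frac{W_h\sqrt{D_m}}{\lambda_\gamma}\big(Lh^s+\mathfrak Qh^{m+1}\big).
\]
\end{proposition}

The main theorem holds on every domain.

\begin{theorem}[Oracle-type inequality]\label{thm:oracle}
Suppose that $\fsup\le F$ for some $F\in(0,\infty)$. For $\gamma\in\Gamma_n$, let
\[
\BB_\gamma=\max_{\gamma'\preceq\gamma}|\EE\hat f_{\gamma'}(t)-f(t)|,
\qquad
\UU_\gamma^\star=\sqrt{2F\sigma_\gamma^2\,\pen(\gamma)}+c_\gamma\pen(\gamma).
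\]
Then, for every $\gamma=(m,h)\in\Gamma_n$,
\begin{equation}\label{eq:oracle}
R_n(\hat f,f)\le3\BB_\gamma+\Big\{1+2\sqrt{1+(\delta-1)/F}\Big\}\UU_\gamma^\star+\frac{6(F+\delta+1)}{\delta-1}\sqrt{\frac{2^dD_m}{n}} .
\end{equation}
\end{theorem}

Take $F=\fsup$; if this number is zero, then so is the risk. The quantity $F\sigma_\gamma^2$ is then the variance bound $v_\gamma^\star$ of BKO. Since $\sqrt{1+y}\le1+\sqrt y$ and $D_m\le(1+\log n)^d$, inequality~\eqref{eq:oracle} implies
\[
R_n(\hat f,f)\le\min_{\gamma\in\Gamma_n}\Big[5\BB_\gamma+\Big\{3+2\sqrt{(\delta-1)/\fsup}\Big\}\UU_\gamma^\star\Big]+\mathcal O\bigg\{\sqrt{\frac{(\log n)^d}{n}}\bigg\},
\]
which is the conclusion of Theorem~4.3 of BKO.

\begin{remark}
BKO assume in addition that $\lambda_\gamma\ge h^{bm}$ on $\Gamma_n$ for some $b>0$. Removing this condition also shortens the applications. On simple domains, it would have to be checked for degrees that grow with $n$. For $m=0$ it reads $W_h\ge1$, which fails at the tip of a polynomial sector. Note also that our proof uses the cutoff in the definition of $\Gamma_n$ only through $nh^dW_h\ge1$.
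\end{remark}

\subsection{Domains with simple geometries}\label{sec:simple}

\begin{assumption}\label{ass:simple}
Some nonempty open set $\Delta_0\subseteq[-1,1]^d$ satisfies $h\Delta_0\subseteq\cV(h)$ whenever $0<h\le\rho$.
\end{assumption}

Let $\lambda_\star(m)>0$ be the smallest eigenvalue of $\int_{\Delta_0}\Phi_{(m,1)}\Phi_{(m,1)}^\top$. For $s>0$, put
\[
\bar m=\lfloor2s+d\rfloor,\qquad C^\star=\frac{2^d\sqrt{D_{\bar m}}}{\min_{m\le\bar m}\lambda_\star(m)}.
\]

\begin{theorem}[Adaptivity on simple domains]\label{thm:simple}
Under Assumption~\ref{ass:simple}, take $m_\ell=\lfloor(\log n)/(2\ell)\rfloor$, $\cK=(0,\infty)^2$ and $\phi_n(s,L)=(n^{-1}\log n)^{s/(2s+d)}$.
\begin{enumerate}
\item If $(s,L)\in\cK$ and $F$ is any finite upper bound on $\fsup$ over $\Sigma(s,L)$, then
\[
\limsup_{n\to\infty}\sup_{f\in\Sigma(s,L)}\frac{R_n(\hat f,f)}{\phi_n(s,L)}
\le2\Big\{3+\sqrt{(\delta-1)/F}\Big\}e^sC^\star\sqrt\delta\,F^{s/(2s+d)}L^{d/(2s+d)}.
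\]
\item The collection $\phi$ is an ARC. Specifically, if $\psi$ is admissible and $(s_0,L_0)\in[\psi\ll\phi]$, then
\begin{equation}\label{eq:inclusions}
[\psi\ll\phi]\subseteq\{s_0\}\times(0,\infty),
\qquad
[\psi\ggg\phi]\supseteq\{(s,L)\in\cK:s>s_0\}.
\end{equation}
\end{enumerate}
\end{theorem}

This contains Theorem~4.5 of BKO, with the value $2$ for its universal constant, because the constant $\mathfrak L^\star_{s,L}$ in that theorem is at least $L$.

\subsection{Domains with complicated geometries}\label{sec:sectors}

For $k>1$, consider the polynomial sector $\cD_k=\{(x,y):0\le x\le1,\ 0\le y\le x^k\}$, with $t=(0,0)$ and $\rho=1$.

\begin{theorem}[Adaptivity on $\cD_k$]\label{thm:sector}
Take $m_\ell=0$, $\cK=(0,1]\times(0,\infty)$ and $\phi_n(s,L)=(n^{-1}\log n)^{s/(2s+k+1)}$. Then $\sup_{f\in\Sigma(s,L)}R_n(\hat f,f)\lesssim\phi_n(s,L)$ for all $(s,L)\in\cK$. Moreover, \eqref{eq:inclusions} holds whenever $\psi$ is admissible and $(s_0,L_0)\in[\psi\ll\phi]$.
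\end{theorem}

\begin{remark}
The risk bound is that of Theorem~4.7 of BKO, and the proof shows that $\phi$ is an ARC over $(0,1)\times(0,\infty)$. BKO state the ARC property with $s=1$ included. We do not claim it at that endpoint, since the second inclusion in~\eqref{eq:inclusions} gives no open set when $s_0=1$. For $s>1$, see \citet{BK2026}.
\end{remark}

\section{Preliminary technical lemmas}\label{sec:lemmas}

\begin{lemma}[Overshoot of an estimated threshold]\label{lem:overshoot}
Let $Y_1,\dots,Y_n$ be independent, with $|Y_i|\le c$. Put $\xi=\sum_i(Y_i-\EE Y_i)$, $\hat v=\sum_iY_i^2$ and $v=\EE\hat v$. Then, for all $\varepsilon>0$ and $x\ge1$,
\[
\EE\Big[\big\{|\xi|-\sqrt{2(\hat v+\varepsilon)x}-cx\big\}_+^2\Big]\le4\Big(1+\frac v\varepsilon\Big)(v+\varepsilon+2c^2)\,e^{-x}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:overshoot}]
Let $w=\min(v,\hat v)$. We first show that, for every $a>0$,
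\begin{equation}\label{eq:mgf}
\EE e^{S(a)}\le4,\qquad\text{where}\quad S(a)=\frac{|\xi|-w/(2a)}{a+c}.
\end{equation}
Set $Z_i=Y_i/(a+c)$ and $Q_i=Y_i^2/\{2a(a+c)\}$. Since $1-|Z_i|\ge a/(a+c)$, we have $\frac12\sum_{k\ge2}|Z_i|^k\le Q_i$. From order two onward, the Taylor coefficients of $e^z$ and of $\log(1+z)$ are at most $1/2$ in absolute value. Therefore
\[
e^{Z_i}\le1+Z_i+Q_i
\qquad\text{and}\qquad
e^{Z_i-Q_i}\le1+Z_i .
\]
Take expectations, use $1+y\le e^y$, and multiply over $i$. The two inequalities give, respectively,
\[
\EE\exp\Big\{\frac{\xi-v/(2a)}{a+c}\Big\}\le1
\qquad\text{and}\qquad
\EE\exp\Big\{\frac{\xi-\hat v/(2a)}{a+c}\Big\}\le1 .
\]
Replacing $Y_i$ by $-Y_i$ gives the same bounds for $-\xi$. As $e^{S(a)}$ is the largest of these four exponentials, \eqref{eq:mgf} follows.

Next, let $J=\lfloor v/\varepsilon\rfloor+1$ and $a_j=\sqrt{j\varepsilon/(2x)}$ for $1\le j\le J$. For each outcome, the index $j=\lfloor w/\varepsilon\rfloor+1$ is at most $J$ and satisfies $w\le j\varepsilon\le\hat v+\varepsilon$. For this index,
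\[
\sqrt{2(\hat v+\varepsilon)x}+cx\ \ge\ \sqrt{2j\varepsilon x}+cx\ =\ \frac{j\varepsilon}{2a_j}+(a_j+c)x\ \ge\ \frac{w}{2a_j}+(a_j+c)x .
\]
Since $y_+^2\le e^y$ for all real $y$, we obtain, for every outcome,
\[
\big\{|\xi|-\sqrt{2(\hat v+\varepsilon)x}-cx\big\}_+^2
\le\max_{1\le j\le J}(a_j+c)^2\{S(a_j)-x\}_+^2
\le\sum_{j=1}^J(a_j+c)^2e^{S(a_j)-x}.
\]
Take expectations and use~\eqref{eq:mgf}, together with $J\le1+v/\varepsilon$ and $(a_j+c)^2\le2a_j^2+2c^2\le v+\varepsilon+2c^2$.
\end{proof}

The second lemma is needed only for the lower bounds~\eqref{eq:inclusions}. It is a classical two-point argument in the manner of \citet{BL1996}, with the familiar peak function of H\"older lower bounds as the perturbation. Its hypothesis is the volume condition under which \citet[Proposition~4.2]{BK2026} obtain their minimax lower bound.

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Suppose that $\Leb\{\cV(h)\}=\mathcal O(h^\kappa)$ as $h\to0$, for some $\kappa>0$. Let $f_0$ be the uniform density on $t+\cV(\rho)$. For all $s,L>0$, there is $C>0$ such that, for all small $h$, all $n$ and all estimators $\tilde f$,
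\[
\tfrac12Lh^s\le\sup_{f\in\Sigma(s,L)}R_n(\tilde f,f)+\exp(Cnh^{2s+\kappa})\,R_n(\tilde f,f_0).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Let $g(t+u)=L(h^s-\|u\|_\infty^s)\1_{\cV(h)}(u)$ and $\mu=\int g=\mathcal O(h^{s+\kappa})$. For small $h$, the function $f_1=(1-\mu)f_0+g$ is a density on $t+\cV(\rho)$, and $f_1(t)-f_0(t)=Lh^s-\mu f_0(t)\ge Lh^s/2$. On $\cV(\rho)$ we have $|f_1(t+u)-f_1(t)|\le L\|u\|_\infty^s$, so $f_1\in\Sigma(s,L)$ with a constant polynomial $q$. Furthermore,
\[
I:=\int_{t+\cV(\rho)}\frac{f_1^2}{f_0}=1-\mu^2+\frac{\int g^2}{f_0(t)}\le\exp(2Ch^{2s+\kappa})
\]
for a suitable $C>0$. The triangle and Cauchy--Schwarz inequalities now give
\[
\tfrac12Lh^s\le\EE_{f_1}|\tilde f(t)-f_1(t)|+\EE_{f_1}|\tilde f(t)-f_0(t)|\le R_n(\tilde f,f_1)+I^{n/2}R_n(\tilde f,f_0).\qedhere
\]
\end{proof}

\section{Proofs of the proposition and theorems}\label{sec:proofs}

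\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $q(u)=\sum_\alpha q_\alpha u^\alpha$ be as in Definition~\ref{def:holder}. Since $f$ is a density, $\int_{\cV(\rho)}|q|\le1+2^dL$. All norms on the polynomials of degree less than $s$ are equivalent, so $\sum_\alpha|q_\alpha|\le\mathfrak Q$ for a constant $\mathfrak Q$ that does not depend on $f$. In particular, $\fsup\le\mathfrak Q+L$.

Let $p=\Phi_\gamma^\top b$ be the part of $q$ of degree at most $m$. Then $\int K_\gamma p=\Phi_\gamma^\top(0)\mathcal B_\gamma^{-1}\mathcal B_\gamma b=p(0)=f(t)$, so the bias equals $\int K_\gamma(u)\{f(t+u)-p(u)\}\,\rd u$. On $\cV(h)$ we have $|f(t+u)-p(u)|\le Lh^s+\mathfrak Qh^{m+1}$, and~\eqref{eq:envelope} gives $\int|K_\gamma|\le W_h\sqrt{D_m}/\lambda_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $\gamma=(m,h)\in\Gamma_n$. We omit the argument $t$ and set
\[
\xi_{\gamma'}=\hat f_{\gamma'}-\EE\hat f_{\gamma'},
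\qquad
T=\max_{\gamma'\preceq\gamma}\big(|\xi_{\gamma'}|-\hU_{\gamma'}\big)_+,
\qquad
M=\BB_\gamma+T .
\]
Every $\gamma'\preceq\gamma$ satisfies $|\hat f_{\gamma'}-f|\le M+\hU_{\gamma'}$. Hence $\hat A_\gamma\le2M$, and the choice of $\hat\gamma$ gives
\[
\hat A_{\hat\gamma}+\hU_{\hat\gamma}\le2M+\hU_\gamma .
\]
If $\hat\gamma\preceq\gamma$, then $|\hat f-f|\le M+\hU_{\hat\gamma}\le3M+\hU_\gamma$. Otherwise, \eqref{eq:A} gives $|\hat f-\hat f_\gamma|\le\hat A_{\hat\gamma}+\hU_{\hat\gamma}+\hU_\gamma\le2M+2\hU_\gamma$, while $|\hat f_\gamma-f|\le M+|\xi_\gamma|$. In both cases $|\hat f-f|\le3M+2\hU_\gamma+|\xi_\gamma|$, so that
\begin{equation}\label{eq:decomposition}
R_n(\hat f,f)\le3\BB_\gamma+\|\xi_\gamma\|_2+2\|\hU_\gamma\|_2+3\|T\|_2 .
\end{equation}

By~\eqref{eq:envelope} and the definition of $\Gamma_n$, the following bounds hold for $\gamma$, and likewise for every other candidate:
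\begin{equation}\label{eq:basic}
\EE\hat v_\gamma\le nc_\gamma^2F\,\Leb\{\cV(h)\}=F\sigma_\gamma^2,
\qquad c_\gamma^2\le\sigma_\gamma^2,
\qquad\pen(\gamma)\ge1 .
\end{equation}
Thus $\|\xi_\gamma\|_2\le(\EE\hat v_\gamma)^{1/2}\le\UU_\gamma^\star$, and
\[
\|\hU_\gamma\|_2\le\sqrt{2(F+\delta-1)\sigma_\gamma^2\,\pen(\gamma)}+c_\gamma\pen(\gamma)\le\sqrt{1+(\delta-1)/F}\;\UU_\gamma^\star .
\]

To bound $T$, let $\gamma'=(m_\ell,h_\ell)\preceq\gamma$. Apply Lemma~\ref{lem:overshoot} to $Y_i=K_{\gamma'}(X_i-t)/n$, with $c=c_{\gamma'}$, $\varepsilon=(\delta-1)\sigma_{\gamma'}^2$ and $x=\pen(\gamma')$. In view of~\eqref{eq:basic},
\[
\EE\Big[\big(|\xi_{\gamma'}|-\hU_{\gamma'}\big)_+^2\Big]\le\frac{4(F+\delta+1)^2}{\delta-1}\,\sigma_{\gamma'}^2\,e^{-\pen(\gamma')}.
\]
The penalty cancels the eigenvalue:
\[
\sigma_{\gamma'}^2\,e^{-\pen(\gamma')}\le\frac{D_{m_\ell}W_{h_\ell}}{nh_\ell^d\lambda_{\gamma'}^2}\,h_\ell^{d\delta}\lambda_{\gamma'}^2\le\frac{2^dD_m}{n}\,e^{-(\delta-1)\ell}.
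\]
Bounding the maximum in $T^2$ by a sum and using $\sum_{\ell\ge1}e^{-(\delta-1)\ell}\le1/(\delta-1)$, we get
\[
\|T\|_2\le\frac{2(F+\delta+1)}{\delta-1}\sqrt{\frac{2^dD_m}{n}} .
\]
Inserting the three bounds in~\eqref{eq:decomposition} proves~\eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
We begin with item~1. By Assumption~\ref{ass:simple} and a change of variables, $\lambda_{(m,h)}\ge\lambda_\star(m)$ and $W_h\ge\Leb(\Delta_0)$ for $h\le\rho$. Also $\lambda_{(m,h)}\le W_h\le2^d$, since $W_h$ is a diagonal entry of the Gram matrix. Let
\[
h_\star=\Big(\frac{F\log n}{L^2n}\Big)^{1/(2s+d)},
\quad\text{so that}\quad
\sqrt{\frac{F\log n}{nh_\star^d}}=Lh_\star^s=F^{s/(2s+d)}L^{d/(2s+d)}\phi_n(s,L).
\]
For large $n$, choose $\gamma=(m_\ell,h_\ell)$ with $h_\star\le h_\ell<eh_\star$. Then $\ell/\log n\to1/(2s+d)$, and $nh_\ell^d$ exceeds a positive power of $n$. Consequently, for large $n$,
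\[
\gamma\in\Gamma_n,\qquad m_\ell\le\bar m,\qquad\pen(\gamma)=d\delta\ell+\mathcal O(1)\le\delta\log n .
\]
Every candidate $(m_j,h_j)\preceq\gamma$ satisfies $m_j\le\bar m$ and $h_j^{m_j+1}\le e^{-j(m_j+1)}\le n^{-1/2}$. Proposition~\ref{prop:bias} therefore gives, uniformly over $\Sigma(s,L)$,
\[
\BB_\gamma\le C^\star\big(e^sLh_\star^s+\mathfrak Qn^{-1/2}\big).
\]
Moreover, $2\sigma_\gamma^2\le(C^\star)^2/(nh_\star^d)$ and $c_\gamma\le C^\star/(nh_\star^d)$, whence
\[
\UU_\gamma^\star\le C^\star\sqrt\delta\,Lh_\star^s+\mathcal O(h_\star^{2s}).
\]
The last term in~\eqref{eq:oracle} is $\mathcal O(n^{-1/2})=o(h_\star^s)$. Hence
\[
\sup_{f\in\Sigma(s,L)}R_n(\hat f,f)\le\Big[3e^s+\Big\{3+2\sqrt{(\delta-1)/F}\Big\}\sqrt\delta+o(1)\Big]C^\star Lh_\star^s ,
\]
which implies item~1. A finite $F$ exists by Proposition~\ref{prop:bias}, so $\phi$ is admissible.

For item~2, put $\kappa=d$, so that Lemma~\ref{lem:twopoint} applies, and let $\psi$ be admissible. The density $f_0$ belongs to every class. Thus, for all $(s,L),(s',L')\in\cK$ and every sequence of bandwidths $h$ tending to $0$,
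\begin{equation}\label{eq:tradeoff}
h^s\lesssim\psi_n(s,L)+\exp(Cnh^{2s+\kappa})\,\psi_n(s',L').
\end{equation}
Taking $(s',L')=(s,L)$ and $h=n^{-1/(2s+\kappa)}$ shows that
\begin{equation}\label{eq:gain}
\psi_n(s,L)/\phi_n(s,L)\gtrsim(\log n)^{-1/2}\qquad\text{for all }(s,L)\in\cK .
\end{equation}
Now let $(s,L)\in[\psi\ll\phi]$ and $s'>s$. Define $\tau>0$ by $3\tau=s'/(2s'+\kappa)-s/(2s+\kappa)$, and define $h$ by $Cnh^{2s+\kappa}=\tau\log n$. Then $h^s$ is a constant multiple of $\phi_n(s,L)$, so the term $\psi_n(s,L)$ in~\eqref{eq:tradeoff} is negligible, and
\begin{equation}\label{eq:loss}
\frac{\psi_n(s',L')}{\phi_n(s',L')}\gtrsim n^{-\tau}\frac{\phi_n(s,L)}{\phi_n(s',L')}=n^{-\tau}\Big(\frac n{\log n}\Big)^{3\tau}\gtrsim n^\tau .
\end{equation}
In particular, $[\psi\ll\phi]$ cannot contain two points with different first coordinates, which is the first inclusion in~\eqref{eq:inclusions}. Multiplying~\eqref{eq:loss} by~\eqref{eq:gain}, the latter taken at any point of $[\psi\ll\phi]$, gives the second. Finally, if $[\psi\ll\phi]$ is empty, then $[\psi\ggg\phi]=\cK$. Hence $\phi$ is an ARC.
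\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
Here $\Leb\{\cV(h)\}=h^{k+1}/(k+1)$ for $h\le1$. For $\gamma=(0,h)$, it follows that
\[
\lambda_\gamma=W_h=\frac{h^{k-1}}{k+1},\qquad\sigma_\gamma^2=c_\gamma=\frac{k+1}{nh^{k+1}} .
\]
Choose $h=h_\ell$ within a factor $e$ of $(n^{-1}\log n)^{1/(2s+k+1)}$, and take $F=\mathfrak Q+L$. For large $n$, we have $\gamma\in\Gamma_n$ and $\pen(\gamma)\lesssim\log n$, so $\UU_\gamma^\star\lesssim h^s$. Since $s\le1$, Proposition~\ref{prop:bias} gives $\BB_\gamma\le(L+\mathfrak Q)h^s$. The risk bound follows from~\eqref{eq:oracle}. The preceding proof of~\eqref{eq:inclusions} applies without change, with $\kappa=k+1$.
\end{proof}

\end{document}
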